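\documentclass[11pt,oneside]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\Fix}{\mathrm{Fix}}

\begin{document}

\title[The earth mover's distance beyond trees]{Exact near-linear time computation of the earth mover's distance on tree-like networks and de Bruijn graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a phylogenetic tree, the earth mover's distance and a flow attaining it can be computed exactly in linear time, but the method fails once the graph has cycles. We show that the speed can be kept, up to logarithmic factors, in two much larger settings. On a graph of bounded treewidth with $m$ edges and arbitrary real lengths and abundances, we compute the distance and a minimizing flow with $m\log^{O(1)}m$ expected arithmetic operations. The same bound holds for minimum-cost flow with real costs, capacities and demands, for which the best published strongly polynomial bound on these graphs is quadratic. For two sets of sequencing reads of total length $n$, we reduce the earth mover's distance on the de Bruijn graph of $k$-mers exactly to one flow problem with $O(n)$ arcs. This gives an almost-linear time algorithm for every $k$, although the graph itself has size exponential in $k$.
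\end{abstract}

\maketitle

\section{Introduction}
Comparisons of microbial communities are most useful when they account for how the organisms are related. The weighted Unifrac distance \cite{lozupone} does this with a phylogenetic tree, and Evans and Matsen \cite{evans} identified it as the earth mover's distance (EMD) on that tree. McClelland and Koslicki \cite{emdunifrac} used this description to design EMDUnifrac, an exact linear time algorithm that also reports which branches account for the distance. They close by contrasting trees with the de Bruijn graphs used for reference-free comparison in \cite{mangul}, where their method is unavailable. It is also unavailable on a phylogeny with hybridization or horizontal transfer. Approximating such a network by random trees can lose a logarithmic factor even at treewidth two \cite{gnrs}.

On a graph with cycles the EMD is a minimum-cost flow problem. For integer data there are almost-linear time algorithms \cite{chen,brand}, and near-linear ones at bounded treewidth \cite{dongye}, but their operation counts grow with the number of digits in the input. EMDUnifrac is \textit{strongly polynomial}: its operation count depends only on the size of the graph. Near-linear algorithms of this kind are known for two-terminal series-parallel networks \cite{booth} and for outerplanar networks \cite{kaplan}. For maximum flow, where there are no costs, bounded treewidth is treated in \cite{hagerup,dosv}. With costs, we know of no published bound below the quadratic one given by Orlin's algorithm \cite{orlin}, even at treewidth three.

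In this article, we give a strongly polynomial near-linear time algorithm for the EMD, and for minimum-cost flow in general, on every class of graphs of bounded treewidth. We also treat de Bruijn graphs, whose treewidth is unbounded. There we show that all distances between the observed $k$-mers are represented exactly by a network of size linear in the reads.

We first describe what is computed on a network and how it locates the differences between two samples. We then construct the network for sequencing reads and compare running times with earlier methods. Finally, we give the algorithm in full, prove it correct and bound its complexity.

\section{Identifying differential abundance on a network}
Let $G=(V,E)$ be a connected graph with positive edge lengths $l$, and let $P$ and $Q$ be probability distributions on $V$. Replace each edge by two opposite arcs. A \textit{flow} from $P$ to $Q$ assigns an amount $x_{uv}\geq0$ to each arc so that inflow minus outflow equals $Q_v-P_v$ at each vertex $v$. Then
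\begin{equation}\label{eq:emd}
\EMD(P,Q)=\min_x\sum_{uv\in E}l(uv)\,(x_{uv}+x_{vu}).
\end{equation}
Decomposing a minimizing flow into paths gives an optimal transport plan from $P$ to $Q$. For $m$ edges, the endpoints and amounts of these paths can be listed in $O(m\log m)$ operations using dynamic trees \cite{sleator}.

Following \cite{emdunifrac}, we attach to a minimizing flow the \textit{differential abundance vector}
\[
{\rm DiffAbund}(uv)=l(uv)\,(x_{uv}-x_{vu}),
\]
whose absolute values sum to $\EMD(P,Q)$. On a graph with cycles this vector need not be unique. Its signs never conflict, however, since by complementary slackness no two minimizing flows use an edge in opposite directions.

Recall that $G$ has \textit{treewidth} at most $w$ if its vertices can be placed in bags of size at most $w+1$, indexed by the nodes of a tree, so that each edge lies in a bag and the bags containing any one vertex form a subtree. A phylogenetic network with at most $r$ reticulations in each biconnected component has treewidth at most $r+1$, however many it has in total. Our main result, Theorem \ref{thm:main}, gives the following.
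\begin{quote}
For every fixed $w$, the EMD and a differential abundance vector on a graph of treewidth $w$ with $m$ edges can be computed exactly, for arbitrary real $l$, $P$ and $Q$, in $m\log^{O(1)}m$ expected operations.
\end{quote}

The difficulty is that real data can occupy as many different orders of magnitude as there are edges. One call to an integer algorithm settles only one of them, so calling it repeatedly on the whole graph takes quadratic time. Informally, we cut the graph into pieces of constant size and find the median size of the data in a piece. At much larger scales, half of the pieces carry negligible data and can be shrunk, so those scales are handled recursively on a smaller graph. One rounded problem then settles the median scale, and this eliminates an arc from every piece in the other half. We apply this procedure to the abundances, and apply it again, inside each rounded problem, to the lengths.

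\section{Application to sequencing reads}\label{sec:reads}
Fix a finite alphabet $\Sigma$. The undirected de Bruijn graph $B_k$ has the words of length $k$, or \textit{$k$-mers}, as its vertices. Two of them are joined by an edge of length one if one is obtained from the other by deleting the first letter and appending a letter. A sample is a collection of reads, each of length at least $k$, and is summarized by the frequencies of its $k$-mers. Mangul and Koslicki \cite{mangul} proposed comparing two samples by the EMD between these frequencies on $B_k$. A shortest path may pass through $k$-mers that occur in neither sample, so the unobserved vertices cannot simply be discarded.

Let the reads of the two samples have total length $n$. Pad each read with $k$ arbitrary letters at both ends, which brings the total length to at most $3n$. Let $\mathcal K$ be the set of $k$-mers of the padded reads. Call a word \textit{branching} if, in the padded reads, it is preceded by at least two different letters and followed by at least two different letters. Let $\mathcal W$ consist of $\mathcal K$, the empty word, and the branching words of length less than $k$. For nonempty $\omega\in\mathcal W$, let ${\rm pre}(\omega)$ and ${\rm suf}(\omega)$ be its longest proper prefix and longest proper suffix in $\mathcal W$.

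We build a directed network $H$ containing $\mathcal K$ in three steps.
\begin{enumerate}
\item Join consecutive $k$-mers of each padded read in both directions, at cost $1$.
\item Add vertices $\omega^{\uparrow}$ and $\omega^{\downarrow}$ for each $\omega\in\mathcal W$. Add the arcs $\omega^{\uparrow}\to{\rm pre}(\omega)^{\uparrow}$ at cost $|\omega|-|{\rm pre}(\omega)|$. At cost $0$, add the arcs $\omega^{\uparrow}\to\omega^{\downarrow}$ and ${\rm suf}(\omega)^{\downarrow}\to\omega^{\downarrow}$, and also $X\to X^{\uparrow}$ and $X^{\downarrow}\to X$ for $X\in\mathcal K$.
\item Add a second copy of the vertices and arcs of step (2), attached to the same set $\mathcal K$, with every arc reversed.
\end{enumerate}
We show in Lemma \ref{lem:debruijn} and Theorem \ref{thm:debruijn} that $H$ has $O(n)$ arcs and reproduces the distance in $B_k$ between any two observed $k$-mers. The argument starts from the description of shortest paths in $B_k$ by common substrings, due to Liu \cite{liu}. Step (2) encodes overlaps in the manner of the hierarchical overlap graph \cite{cazaux}. The additional observation is that walking along the reads makes a single overlap, at a word of $\mathcal W$, sufficient.

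\subsection{Speed comparison to earlier algorithms}
The table lists operation counts with logarithmic factors omitted. The new bounds are in expectation, and the last uses the solver of the preprint \cite{nearlinear}. With the solver of \cite{brand} they become deterministic bounds of $m^{1+o(1)}$ and $n^{1+o(1)}$. The comparison is asymptotic, as we have not implemented the algorithms.

\begin{center}
\begin{tabular}{lll}
\hline
Setting & Earlier & This article\\
\hline
Tree, real data & $m$ \cite{evans,emdunifrac} & $m$\\
Outerplanar graph, real data & $m$ \cite{kaplan} & $m$\\
Bounded treewidth, real data & $m^2$ \cite{orlin} & $m$\\
De Bruijn graph, read counts & $|\Sigma|^k$ (whole graph) or $n^2$ (all pairs) & $n$\\
\hline
\end{tabular}
\end{center}

\section{Proof of correctness}
In this section, we state the algorithm for bounded treewidth, prove its correctness and complexity, and then verify the construction of Section \ref{sec:reads}. Arithmetic operations and comparisons have unit cost, and implicit constants may depend on the treewidth. We use the following results, to which we refer as the \textit{integer solver}.
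\begin{quote}
A minimum-cost flow problem with $s$ arcs, whose costs, capacities and demands are integers of absolute value at most $U\geq2$, can be solved deterministically in time $s^{1+o(1)}\log^{O(1)}U$ \cite{brand}. It can be solved in expected time $s\log^{O(1)}(sU)$ on graphs of bounded treewidth \cite{dongye}, and on all graphs by \cite[Theorem 2.1]{nearlinear}.
\end{quote}

\subsection{Definitions and algorithm}
A \textit{network} is a directed multigraph with real arc costs $c$ and real vertex demands $b$. Arcs have no capacities, and loops are allowed. A \textit{signed flow} is a real vector on the arcs whose inflow minus outflow at each $v$ is $b_v$, and a \textit{flow} is a non-negative signed flow. A \textit{potential} $\pi$ on the vertices has reduced costs $c^\pi_{uv}=c_{uv}+\pi_u-\pi_v$. By linear programming duality, the least cost of a flow equals the maximum of $\sum_vb_v\pi_v$ subject to $c^\pi\geq0$. A flow and such a potential are both optimal exactly when $c^\pi$ vanishes on the support of the flow.

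\subsubsection*{Instances} We treat two kinds of problem together, writing both as
\begin{equation}\label{eq:lp}
\text{minimize }\langle\gamma,y\rangle\quad\text{subject to}\quad y\in d+L,\quad y\geq0.
\end{equation}
\begin{itemize}
\item In a \textit{flow instance}, the network is strongly connected and has no negative cycle. The unknown $y$ is a flow, $L$ is the space of circulations, $d$ is a signed flow, and $\gamma=c$.
\item In a \textit{potential instance}, each vertex is a source or a sink, each arc goes from a source to a sink, and a flow exists. The unknown is $y=c^\pi$, the space $L$ consists of the vectors $(\pi_u-\pi_v)_{uv}$, $d=c$, and $\gamma$ is any flow.
\end{itemize}
We call $d$ the \textit{data}. In both cases $L$ contains a strictly positive vector and the objective is bounded below, so \eqref{eq:lp} has an optimal solution for every choice of data. Every vector of $L$ is a positive combination of $\{0,\pm1\}$-vectors of $L$ whose nonzero entries agree with it in sign. These come from cycles in the first case and from level sets of $\pi$ in the second. We call this a \textit{conformal decomposition}.

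For $\tau\geq0$, an arc $e$ is \textit{$\tau$-heavy} if $y_e>\tau$ in some optimal solution. A set of arcs is $\tau$-heavy if each of its members is. Let $F$ be such a set in an instance $I$. An average of optimal solutions is positive on all of $F$, so by convexity the constraints $y_e\geq0$ for $e\in F$ can be dropped without changing the optimal value.

The relaxed problem, read on the remaining arcs, is an instance $I/F$ of the same kind. For a potential instance we delete $F$, which every optimal flow avoids. For a flow instance, optimal potentials have zero reduced cost on $F$. We can therefore make the costs on $F$ zero with a potential computed along a spanning forest of $F$, and we then contract $F$, adding the demands of merged vertices.

The \textit{gain} of $F$ is $|F|$ in a potential instance, and the number of arcs in a spanning forest of $F$ in a flow instance. Gains add over successive deletions or contractions. We measure the remaining data by
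\[
\|I\|=\min_{z\in d+L}\|z\|_\infty,\qquad\text{so that}\qquad\|I/F\|=\min_{z\in d+L}\max_{e\notin F}|z_e|.
\]
Throughout, $N\geq2$ is a fixed upper bound on the number of arcs in any instance. A \textit{forest representative} of $d+L$ is the signed flow supported on a spanning tree, or the reduced cost vector vanishing on a spanning forest. Each of its nonzero entries is a signed sum over a cut or a cycle, and this sum is the same for all members of $d+L$. Its entries are thus at most $N\|I\|$ in absolute value.

\subsubsection*{Layouts and pieces} An \textit{$(a,g)$-layout} is a tree of maximum degree three among whose nodes the arcs are distributed, at most $g$ to a node, such that for each tree edge at most $a$ vertices meet arcs on both sides. A graph of bounded treewidth has a layout with constant parameters. To find one in linear time, compute a tree decomposition \cite{bodlaender}, give each arc its own copy of a bag, and split nodes of high degree. Conversely, a layout gives a tree decomposition with bags of size at most $3a+2g$.

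Deleting or contracting arcs preserves a layout. By removing empty leaves and suppressing empty nodes of degree two, we keep the tree linear in the number of arcs. We enlarge $g$ if necessary so that
\begin{equation}\label{eq:g}
g\geq\bigl(3a+2^{1+2^{3a}}\bigr)^2.
\end{equation}

Suppose there are $s$ arcs. We divide the layout by a standard clustering (compare \cite{frederickson}). Root it at a leaf and, working upward, cut the edge above a node whenever the uncut subtree at that node holds at least $32g$ arcs. This makes $t\leq s/(32g)$ cuts. The smallest subtree containing the cut edges has at most $t$ nodes of degree three, and we also cut all edges at those nodes. Each resulting component meets at most three cut edges.

The arcs in one component form a \textit{piece}. There are at most $s/(8g)+1$ pieces, each with fewer than $65g$ arcs. A vertex of a piece is a \textit{boundary} vertex if it also meets an arc outside the piece, and is \textit{interior} otherwise. Each piece has at most $3a$ boundary vertices.

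We now define the \textit{magnitude} of a piece, a change of data called \textit{flattening}, and the \textit{compression} of a flattened piece. Each takes constant time. We assume $s>65g$, so that no piece contains every arc.

\subsubsection*{Compression in a flow instance} The magnitude is the largest $|b_v|$ at an interior vertex, or zero if there is none. To flatten the piece, move the demand of each interior vertex to a boundary vertex in the same connected component of the piece. Such a vertex exists because the network is connected.

To compress the piece, remove its arcs and interior vertices. For each ordered pair of distinct boundary vertices joined by a directed path in the piece, choose a cheapest simple such path and insert one arc of the same cost. The \textit{lift} of the new arc is the set of arcs of that path.

\subsubsection*{Compression in a potential instance} Choose a function $p$ on the vertices of the piece with $c_{uv}=p_v-p_u$ on a spanning forest of the piece. The magnitude is the largest value of $|c_{uv}-p_v+p_u|$ in the piece. If nonzero, it is the absolute signed cost of a cycle of the piece. To flatten the piece, give each of its arcs the cost $p_v-p_u$.

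The compression is the mimicking network of Hagerup et al.\ \cite{hagerup}, adapted to potentials. Call a set $Z$ of vertices of the piece \textit{closed} if no arc of the piece enters it. For each set $B$ that is the intersection of a closed set with the boundary, choose a closed set $Z_B$ with that intersection and the largest total demand. Put two interior vertices in the same class if they belong to the same sets $Z_B$ and are both sources or both sinks.

Merge each class into one vertex, adding demands, and identify parallel arcs of the piece. Give each new arc $uv$ the cost $\hat p_v-\hat p_u$, where $\hat p=p$ on the boundary and $\hat p=0$ on the classes. The \textit{lift} of a new arc is the set of arcs mapped to it.

In both kinds of instance, an arc of an untouched piece lifts to itself, and the lift of a set is the union of the lifts of its members. The pseudocode is contained in Algorithm \ref{alg:fix}. We call one pass through its loop a \textit{round}, and the problem in line \ref{line:solve} a \textit{rounded instance}. Rounded instances are solved in the proof of Theorem \ref{thm:main}.

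\begin{algorithm}[ht!]
\caption{: $\Fix(I,\tau)$\label{alg:fix}}
\begin{flushleft}
\textit{Input:} an instance $I$ with an $(a,g)$-layout, and a threshold $\tau\geq0$\\
\textit{Initialization:} $F=\emptyset$\\
\textit{Iterations:}
\begin{algorithmic}[1]
\LOOP
\STATE if $I$ has at most $65g$ arcs, find an optimal $y$ directly and return $F\cup\{e:y_e>\tau\}$ \label{line:base}
\STATE divide $I$ into pieces, and let $\Delta$ be a median magnitude, weighting each piece by its number of arcs
\STATE $\theta=\max(\tau,\Delta/(3N))$, \quad $\tau'=\tau+2N^2\Delta$
\STATE flatten all pieces of magnitude at most $\Delta$ to get $I^\flat$, and compress them to get $I'$
\STATE let $F_1$ be the lift of $\Fix(I',\tau')$, and set $F=F\cup F_1$, $I=I/F_1$ \label{line:rec}
\IF{$\theta>0$}
\STATE let $z$ be a forest representative for $I$, and $\eta=\theta/(3N)$
\STATE let $y$ be optimal for $I$ with its data replaced by the integer vector $\lfloor z/\eta\rfloor$ \label{line:solve}
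\STATE let $F_2=\{e:\eta y_e>\tau+2N\eta\}$, and set $F=F\cup F_2$, $I=I/F_2$
\ENDIF
\STATE if $\theta=\tau$, return $F$
\ENDLOOP
\end{algorithmic}
\textit{Output:} a $\tau$-heavy set $F$ of the input instance with $\|I/F\|\leq2\tau$
\end{flushleft}
\end{algorithm}

\subsection{Proof of correctness}
We first recall that optimal solutions move little when the data change. This is a special case of the proximity theorem of Cook, Gerards, Schrijver and Tardos \cite{cook}, and we include the short proof.

\begin{lemma}\label{lem:prox}
If $y$ is optimal for \eqref{eq:lp} with data $d$, then for any $d'$ there is a $y'$, optimal with data $d'$, such that $\|y-y'\|_\infty\leq2\|d-d'\|_1$.
\end{lemma}

\begin{proof}
Put $z=y-d$ and $z'=y'-d'$, choosing the optimal $y'$ to minimize $\|z'-z\|_1$. Take a conformal decomposition $z'-z=\sum_i\lambda_ih_i$. Suppose that $y+\varepsilon h_i$ and $y'-\varepsilon h_i$ are both non-negative for small $\varepsilon>0$. Optimality then gives $\langle\gamma,h_i\rangle=0$, and $y'-\varepsilon h_i$ contradicts the choice of $y'$.

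Hence each $h_i$ has an arc $e$ at which either $h_{i,e}=-1$ and $z_e=-d_e$, or $h_{i,e}=1$ and $z'_e=-d'_e$. Since $z\geq-d$ and $z'\geq-d'$, both cases give $|z'_e-z_e|\leq|d_e-d'_e|$. The weights of the summands that are nonzero at $e$ add up to $|z'_e-z_e|$. Therefore
\[
\|z'-z\|_\infty\leq\sum_i\lambda_i\leq\|d-d'\|_1,
\]
and the claim follows.
\end{proof}

Next, we show that heavy arcs can be collected over many rounds with no loss in the threshold.

\begin{lemma}\label{lem:compose}
If $F$ is $\tau$-heavy in $I$ and $e$ is $\tau$-heavy in $I/F$, then $e$ is $\tau$-heavy in $I$.
\end{lemma}

\begin{proof}
Write $F=\{f_1,\dots,f_t\}$, and let $\mathcal P_i$ be \eqref{eq:lp} without the sign constraints on $f_1,\dots,f_i$. These problems all have the same optimal value. By hypothesis, $\mathcal P_t$ has an optimal solution whose $e$-coordinate exceeds $\tau$. We show that this property passes from $\mathcal P_i$ to $\mathcal P_{i-1}$.

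Let $y'$ be such a solution of $\mathcal P_i$, and let $y$ be optimal for $\mathcal P_0$ with $y_{f_i}>\tau$. Put $\sigma=\min(y'_e,y_{f_i})>\tau$. If $y_e\geq\sigma$, then $y$ suffices. Otherwise take a conformal decomposition $y'-y=\sum_j\lambda_jh_j$. Every vector $y+\sum_j\mu_jh_j$ with $0\leq\mu_j\leq\lambda_j$ lies coordinatewise between $y$ and $y'$, and so is feasible for $\mathcal P_i$. It is also optimal, because the numbers $\lambda_j\langle\gamma,h_j\rangle$ are non-negative and sum to zero.

Choose the $\mu_j$ to have total $\sigma-y_e$, using only summands with $h_{j,e}=1$. The resulting solution has $e$-coordinate $\sigma$, and its $f_i$-coordinate is at least $y_{f_i}-\sigma\geq0$. It is therefore optimal for $\mathcal P_{i-1}$.
\end{proof}

The following lemma collects the properties of compression.

\begin{lemma}\label{lem:compress}
In a round that begins with $s>65g$ arcs, the following hold.
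\begin{enumerate}
\item The data of $I^\flat$ can be chosen within $N^2\Delta$ of the data of $I$ in the $\ell_1$ norm.
\item $I'$ is an instance of the same kind, with an $(a,g)$-layout and at most $3s/4$ arcs.
\item If $F'$ is $\tau'$-heavy in $I'$, then its lift $F_1$ is $\tau'$-heavy in $I^\flat$, has at least the gain of $F'$, and satisfies $\|I^\flat/F_1\|\leq N\|I'/F'\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a flow instance, flattening moves at most $N$ demands of absolute value at most $\Delta$, each along at most $N$ arcs. In a potential instance it changes each cost by at most $\Delta$. This proves (1).

By \eqref{eq:g}, a compressed piece has at most $g$ arcs. We replace its part of the layout by one node holding these arcs. That node has degree at most three, and no tree edge acquires a new shared vertex. The untouched pieces hold at most $s/2$ arcs, so $I'$ has at most $s/2+s/8+g\leq3s/4$. In a flow instance, compression preserves distances between the remaining vertices, so $I'$ is strongly connected and has no negative cycle. In a potential instance, it keeps sources and sinks apart and maps a flow to a flow. This proves (2).

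For (3), consider first a flow instance. Within a flattened piece, any flow decomposes into paths between boundary vertices and cycles of non-negative cost. Hence $I'$ and $I^\flat$ have the same optimal value, and replacing new arcs by their paths takes optimal flows to optimal flows. Thus $F_1$ is $\tau'$-heavy. The vertices of $I'$ are vertices of $I^\flat$, and any two connected by $F'$ are connected by $F_1$, which gives the claim about gain. Finally, apply the same replacement to a signed flow attaining $\|I'/F'\|$. An arc outside $F_1$ receives contributions from at most $N$ arcs, none of them in $F'$, which gives the last inequality.

Now consider a potential instance. A potential $\pi'$ of $I'$ lifts to $I^\flat$ by putting $\pi_v=\pi'_{[v]}+p_v$ at each interior vertex of a flattened piece, where $[v]$ is its class, and $\pi_v=\pi'_v$ elsewhere. Every arc then has the same reduced cost as its image, and the objectives $\sum_vb_v\pi_v$ differ by a constant. The lifted potentials are exactly those for which $\phi=\pi-p$ is constant on each class.

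We claim that some optimal potential of $I^\flat$ has this form. Take any optimal $\pi$ and one flattened piece. The reduced cost of an arc $uv$ of the piece is $\phi_u-\phi_v\geq0$, so each level set $\{\phi>t\}$ is closed. Let $B(t)$ be its intersection with the boundary, and let $t_0$ and $t_1$ be the least and greatest values of $\phi$ on the piece. Replace $\phi$ by
\begin{equation}\label{eq:level}
\tilde\phi=t_0+\int_{t_0}^{t_1}\mathbf 1_{Z_{B(t)}}\,dt.
\end{equation}
The function in \eqref{eq:level} agrees with $\phi$ on the boundary and is constant on classes. It gives non-negative reduced costs because each $Z_{B(t)}$ is closed. It does not lower the objective because $Z_{B(t)}$ has at least the total demand of $\{\phi>t\}$. Treating each flattened piece in this way proves the claim.

It follows that every optimal potential of $I'$ lifts to an optimal potential of $I^\flat$, so $F_1$ is $\tau'$-heavy. Lifting a potential that attains $\|I'/F'\|$ gives $\|I^\flat/F_1\|\leq\|I'/F'\|$. Distinct arcs have disjoint nonempty lifts, so $|F_1|\geq|F'|$.
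\end{proof}

We also need two feasibility computations. Both are standard, the second being the method of \cite{hagerup}.

\begin{lemma}\label{lem:feasible}
Given a network with $s$ arcs and a layout, each of the following can be found in $O(s)$ operations, provided that it exists.
\begin{enumerate}
\item A potential whose reduced costs are non-negative and vanish on a prescribed set of arcs.
\item A flow, when every arc goes from a source to a sink.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditions in (1) are bounds on differences $\pi_v-\pi_u$ of adjacent vertices. Apply Fourier--Motzkin elimination from the leaves of a tree decomposition inward, keeping the strongest bound for each ordered pair. Each elimination involves one bag. Back substitution then gives $\pi$.

For (2), solve the problem directly if $s\leq65g$. Otherwise set all costs to zero, compress every piece, and find a flow recursively on the resulting network of at most $s/8+g$ arcs. For each piece, let $\beta$ equal $b$ on the interior, and equal the net inflow along the compressed piece on the boundary. Then $\beta$ sums to zero. By Gale's theorem \cite{gale}, the original piece has a flow with demands $\beta$ provided that $\beta(Z)\leq0$ for every closed $Z$. Among closed sets meeting the boundary in $B$, the set $Z_B$ maximizes $\beta(Z)$. It is a union of classes and boundary vertices, and its image is closed, so $\beta(Z_B)\leq0$. Each piece can thus be filled in with constant work.
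\end{proof}

We now prove that the algorithm is correct and that its subproblems are small in total.

\begin{theorem}\label{thm:fix}
On an instance $I$ with $s$ arcs, $\Fix(I,\tau)$ returns a $\tau$-heavy set $F$ with $\|I/F\|\leq2\tau$. Over all recursive calls, the rounded instances have $O(s\log N)$ arcs in total and data of absolute value at most $52N^6$. The remaining work is $O(s\log^2N)$ operations.
\end{theorem}

\begin{proof}
We prove correctness by induction on $s$. The set found in line \ref{line:base} is $\tau$-heavy in the current instance, and $y$ is at most $\tau$ outside it. Consider any other round. By induction and Lemma \ref{lem:compress}, $F_1$ is $\tau'$-heavy in $I^\flat$. Since $\tau'=\tau+2N^2\Delta$, Lemma \ref{lem:prox} shows that it is $\tau$-heavy in $I$. Moreover,
\begin{align}
\|I/F_1\|&\leq\|I^\flat/F_1\|+N^2\Delta\label{eq:a}\\
&\leq2N\tau'+N^2\Delta\label{eq:b}\\
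&\leq17N^4\theta.\label{eq:c}
\end{align}
Here \eqref{eq:a} is part (1) of Lemma \ref{lem:compress}, \eqref{eq:b} is part (3) with the inductive hypothesis, and \eqref{eq:c} uses $\tau\leq\theta$ and $\Delta\leq3N\theta$.

Suppose $\theta>0$. By \eqref{eq:c}, $\|z\|_\infty/\eta\leq51N^6$, which gives the bound on the rounded data. The vector $\eta y$ is optimal for the data $\hat z=\eta\lfloor z/\eta\rfloor$, and $\|z-\hat z\|_1\leq N\eta$. By Lemma \ref{lem:prox}, $F_2$ is $\tau$-heavy. The vector $\eta y+z-\hat z$ lies in $z+L$, and outside $F_2$ its entries lie between $0$ and $\tau+3N\eta$. Hence the instance at the end of the round satisfies
\begin{equation}\label{eq:end}
\|I\|\leq\tau+\theta\leq2\theta.
\end{equation}
If $\theta=0$, then \eqref{eq:end} follows directly from \eqref{eq:c}. By Lemma \ref{lem:compose}, all arcs collected are $\tau$-heavy in the input instance. When the algorithm returns with $\theta=\tau$, \eqref{eq:end} is the required bound.

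Next we show that every round except the last of its call makes progress. Let such a round begin with $r$ arcs. It has $\theta=\Delta/(3N)>\tau$, so it ends with $N\|I\|<\Delta$ by \eqref{eq:end}. The pieces of magnitude at least $\Delta$ hold at least $r/2$ arcs, so there are at least $r/(130g)$ of them.

In a potential instance, each of these pieces contains a cycle of absolute signed cost at least $\Delta$. Any surviving cycle has absolute signed cost at most $N\|I\|$, so each of these pieces loses an arc. In a flow instance, each has an interior vertex with $|b_v|\geq\Delta$. Every demand at the end of the round is at most $N\|I\|$ in absolute value, so each of these distinct vertices is merged with another vertex. In both cases the round has gain at least $r/(260g)$. In particular, the algorithm terminates.

Let $S_j$ be the sum of the numbers of arcs at the start of all rounds at recursion depth $j$. The total gain at depth $0$ is at most $s$. Lifting does not decrease gain, so the total gain at every depth is at most $s$. Rounds that are not last in their call therefore contribute at most $260gs$ to $S_j$. Each last round at depth $j+1$ belongs to a call made by a distinct round at depth $j$, and has at most $3/4$ as many arcs. Thus
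\[
S_0\leq260gs+s,\qquad S_{j+1}\leq260gs+\tfrac34S_j,
\]
and $S_j\leq1040gs$ for all $j$. The depth is $O(\log N)$ by Lemma \ref{lem:compress}, so $\sum_jS_j=O(s\log N)$.

A round with $r$ arcs produces at most one rounded instance, which has at most $r$ arcs. Its other steps take $O(r\log N)$ operations, since each floor is bounded by $52N^6$ and can be found by binary search. Summing over the rounds completes the proof.
\end{proof}

Applying Theorem \ref{thm:fix} once to each kind of instance yields our main result.

\begin{theorem}\label{thm:main}
Fix $w$. Minimum-cost flow with arbitrary real costs, capacities and demands, on a connected graph of treewidth at most $w$ with $m$ arcs, reduces in $O(m\log^3m)$ operations to calls to the integer solver. These calls have bounded treewidth, integers of size $m^{O(1)}$, and $O(m\log^2m)$ arcs in total.

Consequently, the problem has strongly polynomial algorithms using $m\log^{O(1)}m$ operations in expectation, or $m^{1+o(1)}$ operations deterministically. The same bounds hold for computing the EMD \eqref{eq:emd}, a minimizing flow and its differential abundance vector.
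\end{theorem}

\begin{proof}
Problem \eqref{eq:emd} is already a flow instance. A problem with capacities becomes one by a standard transformation. Replace an arc $e=uv$ of capacity $\kappa_e$ by a new vertex of demand $\kappa_e$, with an arc of cost $c_e$ from $u$ and an arc of cost $0$ from $v$, and lower $b_v$ by $\kappa_e$. Then add a hub joined to every vertex in both directions at cost $1+\sum_e|c_e|$. There is no negative cycle, and an optimal flow uses the hub only if the original problem is infeasible. The new network has $O(m)$ arcs and treewidth at most $\max(w,2)+1$. We may therefore assume that we have a flow instance $I$ with $m$ arcs, and we take $N=2m$.

We will convert networks to potential instances by \textit{splitting}. Put $U=\sum_v|b_v|$. Replace each vertex $v$ by a source $v^-$ of demand $-U$ and a sink $v^+$ of demand $U+b_v$, joined by an arc $v^-v^+$ of cost $0$. Replace each arc $uv$ by $u^-v^+$. Flows of the split network correspond, at equal cost, to original flows with outflow at most $U$ at each vertex. These include all flows with acyclic support, and hence an optimal flow when there is no negative cycle. Placing $v^-v^+$ with any arc at $v$ turns an $(a,g)$-layout into a $(2a,3g)$-layout.

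\textit{Rounded potential instances with integer demands.} Here all numbers are integers. The integer solver, with the total demand of the sinks as the capacity of every arc, gives an optimal flow. Lemma \ref{lem:feasible}(1), applied to its support, gives an optimal potential.

\textit{Rounded flow instances.} Here the demands are integers of size $N^{O(1)}$ and the costs are real. Split the network to obtain a potential instance $J$, and compute $F=\Fix(J,0)$. Compression only adds demands together, so the rounded instances that arise have integer demands of size $N^{O(1)}$ and are solved as in the previous paragraph. Every optimal flow avoids $F$. Since $\|J/F\|=0$, some potential has zero reduced cost on all other arcs, so all flows avoiding $F$ have the same cost. Any one of them is optimal, and Lemma \ref{lem:feasible}(2) finds one.

\textit{The instance $I$.} Compute $F=\Fix(I,0)$, solving its rounded instances as just described. Every optimal potential has zero reduced cost on $F$. Since $\|I/F\|=0$, there is a signed flow $z$ supported on $F$. Every potential with $c^\pi\geq0$ and $c^\pi=0$ on $F$ then has objective $\sum_vb_v\pi_v=\langle c,z\rangle$, so all such potentials are optimal. Lemma \ref{lem:feasible}(1) finds one. The arcs of zero reduced cost support a flow, and every flow on them is optimal. Splitting this subnetwork and applying Lemma \ref{lem:feasible}(2) finds one.

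By Theorem \ref{thm:fix}, the rounded flow instances have $O(m\log m)$ arcs in total. One with $s$ arcs takes $O(s\log^2m)$ operations, together with integer problems having $O(s\log m)$ arcs in total. Summing gives the stated bounds. The expected bound uses only the solver of \cite{dongye}, since every instance has a layout with constant parameters.

Finally, take basic solutions in the subproblems of constant size. Until the objective is evaluated, numbers depending on the real input are then only added, subtracted, compared, and multiplied or divided by integers of polynomial bit length, polynomially many times. Their bit lengths stay polynomial on rational input, so the algorithms are strongly polynomial.
\end{proof}

\subsection{Correctness for de Bruijn graphs}
We return to the network $H$ of Section \ref{sec:reads}.

\begin{lemma}\label{lem:debruijn}
If $X$ and $Y$ are $k$-mers of the unpadded reads, then the distance from $X$ to $Y$ in $H$ equals their distance in $B_k$.
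\end{lemma}

\begin{proof}
The arcs of step (2) lead from $X'\in\mathcal K$ to $Y'\in\mathcal K$ precisely through the words $\omega\in\mathcal W$ that are both a prefix of $X'$ and a suffix of $Y'$. The cost of such a passage is $k-|\omega|$, and prepending $k-|\omega|$ letters to $X'$ gives a walk to $Y'$ of that length in $B_k$. The same holds in reverse for step (3), and step (1) uses edges of $B_k$. Hence distances in $H$ are at least those in $B_k$. Distances in $H$ between elements of $\mathcal K$ are also symmetric, and the empty word shows that they are at most $k$.

For the converse, we may therefore suppose that a shortest walk from $X$ to $Y$ in $B_k$ has length $\ell<k$. View it as moving a window of width $k$ along a tape, writing a letter each time a cell enters the window. The window starts at position $0$, ranges over $[-\alpha,\beta]$ and ends at $t$. After reversing the walk and exchanging $X$ and $Y$ if necessary, it visits $\beta$ no later than $-\alpha$. Thus
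\begin{equation}\label{eq:walk}
\ell\geq\beta+(\alpha+\beta)+(t+\alpha).
\end{equation}
The cells $\beta,\dots,k-\alpha-1$ never leave the window. They spell a word of length $r=k-\alpha-\beta>0$, which has $\beta$ letters before it in $X$ and $t+\alpha$ letters after it in $Y$.

Choose occurrences of $X$ and $Y$ in the unpadded reads, starting at positions $i$ and $j$ of their respective reads. The common word then occurs at positions $p=i+\beta$ and $q=j+k-r-t-\alpha$. Define
\[
C(p,q,r)=|p-i|+(k-r)+|j+k-q-r|.
\]
By \eqref{eq:walk}, $C(p,q,r)\leq\ell$.

If the two occurrences are followed by the same letter, extend both to the right. The middle term of $C$ falls by one, the last rises by at most one, and the first is unchanged. If they are preceded by the same letter, extend both to the left. The middle term falls by one, the first rises by at most one, and the last is unchanged. So neither extension increases $C$.

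Extend until $r=k$ or no extension is possible. Each occurrence has length at most $k$ and contains a letter of its unpadded read, so the padding supplies every letter and $k$-mer used here. The final word is a $k$-mer or is branching, and so belongs to $\mathcal W$.

Now walk in $H$ along the first read from position $i$ to the $k$-mer starting at $p$. Pass through the final word, by step (2), to the $k$-mer starting at $q+r-k$ in the second read. Then walk along that read to position $j$. The total cost is $C(p,q,r)\leq\ell$.
\end{proof}

\begin{theorem}\label{thm:debruijn}
For any $k$ and any two samples with total read length $n$, the network $H$ has $O(n)$ arcs and can be built in $O(n)$ time. The EMD on $B_k$ between the $k$-mer frequencies, together with an optimal transport plan, can be computed exactly in deterministic time $n^{1+o(1)}$, or in expected time $n\log^{O(1)}n$ with the solver of \cite{nearlinear}.
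\end{theorem}

\begin{proof}
Build the suffix tree of the padded reads in linear time \cite{gusfield}, and insert a node at every point of string depth $k$ that spells a $k$-mer. Each branching word is an internal node, so $|\mathcal W|=O(n)$. One upward pass records the letters preceding the occurrences of each node, and so identifies $\mathcal W$. One downward pass gives ${\rm pre}(\omega)$, which is the nearest proper ancestor in $\mathcal W$. The same computation on the reversed reads gives ${\rm suf}(\omega)$. To match the two trees, label each word by its length and its first occurrence in the original order, and radix sort the labels.

By Lemma \ref{lem:debruijn} and path decomposition, the EMD is the least cost of a flow in $H$ with demands $Q-P$. The costs are integers at most $k\leq n$. Multiplying the demands by the product of the two total $k$-mer counts makes them integers of absolute value at most $n^2$. One call to the integer solver, followed by path decomposition \cite{sleator}, completes the computation.
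\end{proof}

\section{Conclusion}
Exact computation of the earth mover's distance in near-linear time does not require a tree. Theorem \ref{thm:main} provides it, with a differential abundance vector and with arbitrary real data, on all graphs of bounded treewidth. Theorem \ref{thm:debruijn} provides it for the reference-free distance of \cite{mangul} at every word length, with a flow network of size linear in the reads.

Algorithm \ref{alg:fix} draws on several earlier ideas. Eliminating variables by solving rounded problems goes back to Tardos \cite{tardos} and Orlin \cite{orlin}, and is developed for general linear programs in \cite{dnv}. The use of a median to discard a constant fraction of a problem follows Megiddo \cite{megiddo}. Running an integer solver on compressed networks is central to the maximum flow algorithms of \cite{dosv}. What is new here is the recursion on half of the pieces, its accounting by gain, and its application to flows and potentials in turn, which removes the dependence on both kinds of real data.

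The constants in Theorem \ref{thm:main} grow doubly exponentially with the treewidth, because of the compression of potential instances. The theorem therefore describes the complexity of the problem and is not yet a practical method. The de Bruijn reduction has small constants and can be used with any minimum-cost flow code.

\end{document}
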